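# A STRONGLY POLYNOMIAL ALGORITHM FOR LINEAR COMPLEMENTARITY PROBLEMS WITH $\ell^p$-ACCRETIVE MATRICES, FOR FIXED RATIONAL $p\neq 2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A square matrix $M$ is $p$-accretive if $\exp(-tM)$ has $\ell^p$ operator norm at most one for all $t\ge0$. For $p=2$ these are the positive semidefinite matrices, whose linear complementarity problems include linear programming. This paper shows that for every other fixed rational $p\in(1,\infty)$, the linear complementarity problem with rational data and a $p$-accretive matrix can be solved in strongly polynomial time. The degree of the polynomial does not depend on $p$.

After an explicit scaling, each of these classes contains all K-matrices and all H-matrices with positive diagonal. Each also contains matrices for which no simplicial cone ordering yields least-element solutions. As an application, finite element obstacle problems of fixed dimension and degree, with bounded shape regularity and anisotropy, are solvable in strongly polynomial time. No discrete maximum principle is needed, and the coefficients may jump arbitrarily between cells.

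AMS Subject Classification: 90C33, 90C51, 68Q25, 47B44

Key Words: linear complementarity, strongly polynomial algorithm, accretive matrix, central path, obstacle problem.

## EXPLANATION

Discretized free boundary problems lead to linear complementarity problems. When the matrix has no positive off-diagonal entry, the solution is the least feasible point, and it can be found in a number of operations depending only on the number of unknowns. Obtuse triangles or higher-order elements destroy this sign pattern. This paper obtains the same kind of guarantee from a property that such discretizations retain.

## 1. INTRODUCTION

Least elements were among the first explanations of why some linear complementarity problems are easy. Cottle and Veinott [7] characterized K-matrices through them. Mangasarian [17] found a larger class $\mathcal C$, now called the hidden Z-matrices, whose problems can be solved as linear programs. Pang [19] proved that $\mathcal C$ consists exactly of the matrices whose feasible problems have least-element solutions under some simplicial cone ordering. His stated motivation was the solution of large problems arising from partial differential equations.

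Order also underlies the classical strongly polynomial algorithms. These treat Z-matrices [5], matrices with a known $n$-step vector, including H-matrices with positive diagonal [20], and certain singular extensions [1]. A different kind of structure is used for Hessenberg P-matrices in [11]. Interior point methods cover the positive semidefinite matrices and the matrices of small handicap [14]; see [10], [16] for recent work. Their standard operation counts depend on the size of the data. The method of [12] for strictly convex quadratic programs removes the dependence on the vectors, but retains it for the matrices.

Pang's theorem describes how far simplicial cone orderings can go. It leaves the question of what can take their place. A row diagonally dominant Z-matrix with nonnegative diagonal generates a semigroup that both preserves order and contracts the maximum norm. We keep only the contraction property, and allow an $\ell^p$ norm arbitrarily close to the Euclidean one.

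**Main Theorem.** *Fix a rational $p\in(1,\infty)$ with $p\ne2$. There is a strongly polynomial algorithm which, given a rational $p$-accretive matrix $M$ of order $n$ and a rational vector $q$, solves the problem $(q,M)$ or reports that it has no solution. It uses $O(n^{11})$ arithmetic operations and comparisons, with a constant depending only on $p$.*

Accretivity is assumed, not tested. The constant grows without bound as $p\to2$, and we have not tried to reduce the exponent. The same statement for $p=2$ would give a strongly polynomial algorithm for linear programming (cf. Smale [21]); we make no claim about that case.

The proof follows a central path and crosses its long, nearly monomial parts in single steps. This strategy, and the grouping of variables by magnitude, go back to Vavasis and Ye [22]. It was developed for linear programs by Allamigeon, Dadush, Loho, Natura and Végh [3], and applied in [8] to programs with two nonzeros per row or column. For general linear programs the path can have exponentially many such parts [2].

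The new point here is that $p\neq2$ forces variables of very different magnitudes almost to decouple, after a suitable scaling. This leaves only $O(n^2)$ parts. The scaling is in the spirit of the change of density theorem of Johnson and Jones [13], but it is read directly from the diagonal of $M^{-1}$.

The paper is organized as follows. Section 2 collects definitions and known results. Section 3 constructs the scaling, and Section 4 determines the shape of the path. Section 5 gives the algorithm and proves the Main Theorem. Section 6 contains the applications and a comparison with $\mathcal C$.

## 2. BACKGROUND

**2.1. Basic Definitions and Notations.** The problem $(q,M)$ asks for $x\ge0$ with $w=q+Mx\ge0$ and $x^Tw=0$. We assume $n\ge2$. The vector of ones is $e$, and $e^i$ is the $i$-th unit vector. An unmarked norm is the maximum norm or its operator norm. Scalar functions act on vectors componentwise. All constants, including those in $O(\cdot)$, depend only on $p$.

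An algorithm is *strongly polynomial* if its number of additions, subtractions, multiplications, divisions and comparisons is polynomial in $n$, and all numbers it produces have size polynomial in the input size. Rational data are given as pairs of integers.

For $1<p<\infty$, put $\varphi_p(t)=\operatorname{sgn}(t)|t|^{p-1}$ and $p'=p/(p-1)$. A matrix $M$ is *$p$-accretive* if
$$\varphi_p(x)^TMx\ge0\quad\text{for all }x\in R^n .$$
Nonnegative diagonal matrices have this property. It is preserved by nonnegative combinations, principal submatrices, and insertion of matching zero rows and columns.

If $M$ is $p$-accretive, then $M^T$ is $p'$-accretive, because $\varphi_{p'}$ is the inverse of $\varphi_p$. So, for the exponent $p$, is $S^{p-1}MS$ for every positive diagonal $S$, because $\varphi_p(Sx)=S^{p-1}\varphi_p(x)$.

A *P-matrix* has positive principal minors. For a P-matrix $N$ and $0<\theta<1$, define
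$$\chi_\theta(N)=\sup_D\ \max_{i,j}\ d_i^{\theta}\,\big|(N+D)^{-1}_{ij}\big|\,d_j^{1-\theta},$$
where $D=\operatorname{diag}(d)$ ranges over the positive diagonal matrices.

**2.2. Known Results.**

**Theorem 2.1.** (See [6].) *The following are equivalent:*

(a) *$N$ is a P-matrix.*

(b) *No $h\ne0$ satisfies $h_i(Nh)_i\le0$ for all $i$.*

(c) *The problem $(q,N)$ has a unique solution for every $q$.*

*In this case the solution is a continuous piecewise linear function of $q$.*

By (b), adding a nonnegative diagonal matrix preserves the P-property, and $M+tI$ is a P-matrix whenever $M$ is $p$-accretive and $t>0$.

**Theorem 2.2.** (Lumer and Phillips [15]) *$M$ is $p$-accretive if and only if $\|\exp(-tM)\|_p\le1$ for all $t\ge0$.*

**Theorem 2.3.** (Pang [19]) *$M\in\mathcal C$ if and only if there is a simplicial cone ordering under which every feasible problem $(q,M)$ has a solution that is the least feasible point. In that case there is a vector $v\ne0$, independent of $q$, such that this solution minimizes $v^Tx$ over the feasible set.*

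We also use the fact that Gaussian elimination is strongly polynomial [9].

## 3. A SCALING OF ACCRETIVE MATRICES

Accretivity directly bounds $\chi_\theta$ at one exponent. We show that for $p\ne2$ a normalization bounds it at a second exponent as well.

**Proposition 3.1.** *If $N$ is a $p$-accretive P-matrix, then $\chi_{1/p}(N)\le1$.*

**Proof:** Let $y=(N+D)^{-1}e^j$. Accretivity gives $\sum_i d_i|y_i|^p\le|y_j|^{p-1}$. Hence $d_j|y_j|\le1$, and therefore $d_i|y_i|^p\le d_j^{1-p}$ for every $i$. ∎

**Theorem 3.2.** *Let $p\neq2$, and let $N$ be a $p$-accretive P-matrix whose inverse has unit diagonal. Then $\chi_{1/2}(N)=O(1)$.*

**Proof:** Since $\chi_{1/2}(N^T)=\chi_{1/2}(N)$, we may assume $p>2$. Put $\beta=1/(p-1)<1$ and $\psi=\varphi_{p'}$. Then $|\psi(a+b)-\psi(b)|\le2|a|^\beta$.

*Step 1.* We claim that for some constant $c_0>0$ and all $y$,
$$F(y):=\sum_j|y_j|^\beta\,|(N^Ty)_j|\ \ge\ c_0\|y\|^{1+\beta}.\tag{3.1}$$
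By homogeneity, assume $y_k=\|y\|=1$. Let $g=N^{-T}e^k$, so that $g_k=1$, and put $\lambda=\psi(g)^TN^Ty$. Accretivity of $N^T$ at $y+tg$ gives
$$0\le\psi(y+tg)^TN^Ty+t\psi(1+t)\le\lambda\psi(t)+2F(y)+t\psi(1+t).$$
Taking $t=-1/2$ yields $\lambda\le4F(y)-1/2$. Since $\beta<1$, there is $t_0\in(0,1)$ with $t_0^{1-\beta}=1/8$. Taking $t=t_0$ yields $\lambda\ge-2t_0^{-\beta}F(y)-1/4$. Thus $(4+2t_0^{-\beta})F(y)\ge1/4$, which proves (3.1).

*Step 2.* Let $D$ be nonnegative diagonal and $y=(N^T+D)^{-1}e^i$. Accretivity gives $\sum_jd_j|y_j|^{1+\beta}\le\|y\|^\beta$, so $F(y)\le2\|y\|^\beta$. With $C_1=2/c_0$, it follows from (3.1) that
$$\|y\|\le C_1,\qquad \sum_jd_jy_j^2\le\|y\|^{1-\beta}\|y\|^\beta\le C_1.\tag{3.2}$$
In particular, all entries of $N^{-1}$ are at most $C_1$ in absolute value.

For $h\in R^n$, write $v=Nh$ and $\pi(h)=\sum_j\max(h_jv_j,0)$. If $h$ has no zero component, take $d_j=|v_j/h_j|$ above. Then
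$$h_i=y^T(v+Dh)=2\sum_{j:\,h_jv_j>0}d_jy_jh_j .$$
The Cauchy–Schwarz inequality and (3.2) give
$$\|h\|^2\le4C_1\pi(h).\tag{3.3}$$
By continuity this holds for all $h$.

*Step 3.* Let $\|h\|=1$, and now put $g=N^{-1}e^k$. Adding the accretivity inequalities for $N$ at $g+h$ and $g-h$ gives
$$\sum_j\big[\varphi_p(g_j+h_j)-\varphi_p(g_j-h_j)\big]v_j\ \ge\ -\varphi_p(1+h_k)-\varphi_p(1-h_k)\ \ge\ -2^{p-1}.$$
The $j$-th bracket can be written as $\omega_jh_j$, where $0\le\omega_j\le2(p-1)(C_1+1)^{p-2}$. Since $g_k=1$, we may take $\omega_k\ge2$. If $h_kv_k<0$, we obtain $2|h_kv_k|\le O(\pi(h))+2^{p-1}$. By (3.3) and homogeneity, there is a constant $C_2$ such that
$$-h_k(Nh)_k\le C_2\,\pi(h)\quad\text{for all }h\text{ and }k.\tag{3.4}$$

Finally, let $D$ be positive diagonal and $h=(N+D)^{-1}e^j$. For $i\ne j$ we have $h_i(Nh)_i=-d_ih_i^2$, while $h_j(Nh)_j=h_j(1-d_jh_j)\le1/(4d_j)$. By (3.4), $d_id_jh_i^2\le C_2/4$ for $i\neq j$. Proposition 3.1 gives $d_j|h_j|\le1$. This completes the proof. ∎

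From now on $p\neq2$ is rational, and we put
$$\theta=\tfrac12\Big(\tfrac1p+\tfrac12\Big),\qquad\gamma=\tfrac12\Big|\tfrac1p-\tfrac12\Big|,\qquad\alpha=\frac{1-\theta}{\theta}.$$

**Corollary 3.3.** *Let $M$ be a $p$-accretive P-matrix. Put $S=\operatorname{diag}\big(((M^{-1})_{ii})^{1/p}\big)$ and $N=S^{p-1}MS$. There is a constant $\chi$ such that, for all positive diagonal $D$ and all $i,j$,*
$$d_i^\theta\,\big|(N+D)^{-1}_{ij}\big|\,d_j^{1-\theta}\le\chi\exp\big(-\gamma|\log(d_i/d_j)|\big).\tag{3.5}$$

**Proof:** The matrix $N$ satisfies the hypotheses of Theorem 3.2. The exponents $1/p$ and $1/2$ are $\theta\pm\gamma$. Use the better of the two resulting bounds. ∎

## 4. THE SHAPE OF THE CENTRAL PATH

Let $N$ be as in Corollary 3.3, let $q\in R^n$, and let $(x^*,w^*)$ solve $(q,N)$. Call a positive pair $(x,w)$ *balanced at level $\mu$* if $x_i^{1-\theta}w_i^\theta=\mu$ for all $i$.

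**Proposition 4.1.** *For each $\mu>0$, exactly one pair $(x(\mu),w(\mu))$ is balanced at level $\mu$ and satisfies $w=q+Nx$. Subtracting some $m\in[0,\mu]^n$ from both vectors gives the solution of $(q+(N-I)m,\,N)$.*

**Proof:** For $m\in[0,\mu]^n$, let $(x',w')$ solve $(q+(N-I)m,N)$. There is a unique $m'\in[0,\mu]^n$ for which $(x'+m',w'+m')$ is balanced at level $\mu$. The map $m\mapsto m'$ is continuous, and a fixed point gives the required pair. Two such pairs have differences $h$ and $Nh$ with $h_i(Nh)_i\le0$ for all $i$, so they coincide. ∎

We call this curve the *central path*. It is smooth by the implicit function theorem. We put $(x(0),w(0))=(x^*,w^*)$.

**Lemma 4.2.** *There is $\Lambda=n^{O(1)}$ such that $x(\mu')\le\Lambda x(\mu)$ and $w(\mu')\le\Lambda w(\mu)$ whenever $0\le\mu'\le\mu$.*

**Proof:** For every $h$, with $v=Nh$, we have
$$|h_i|^{1-\theta}|v_i|^\theta\le2\chi\sum_{j:\,h_jv_j>0}|h_j|^{1-\theta}|v_j|^\theta .\tag{4.1}$$
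Indeed, if $h$ and $v$ have no zero component, put $d_j=|v_j/h_j|$ and apply (3.5) to $h=(N+D)^{-1}(v+Dh)$. The general case follows by continuity.

Take $\mu>0$ and $h=x(\mu')-x(\mu)$. The numbers $h_j,v_j$ cannot both be positive. If both are negative, the corresponding term in (4.1) is at most $\mu$. Thus the ratios $r=x_i(\mu')/x_i(\mu)$ and $s=w_i(\mu')/w_i(\mu)$ satisfy
$$|r-1|^{1-\theta}|s-1|^\theta\le2\chi n,\qquad r^{1-\theta}s^\theta\le1.$$
If $r\ge2$, then $s\le2^{-\alpha}$, so $r\le n^{O(1)}$. The argument for $s$ is symmetric. ∎

For any balanced pair, on the path or not, put $X=\operatorname{diag}(x)$, $W=\operatorname{diag}(w)$, and
$$D=\alpha WX^{-1},\qquad R=X^{-1}(N+D)^{-1}DX,\qquad c=X^{-1}(N+D)^{-1}q.$$
Balance gives $(w_i/x_i)^\theta=\mu/x_i$ and $(w_i/x_i)^{1-\theta}=w_i/\mu$. Hence $|R_{ij}|$ is the left side of (3.5), and
$$|R_{ij}|\le\chi\exp\Big(-\gamma\max\big\{|\log(x_i/x_j)|,\ |\log(w_i/w_j)|\big\}\Big).\tag{4.2}$$
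Multiplication by $X^{-1}(N+D)^{-1}$ turns the equation $Nx'-w'+q=0$ into
$$(I-R)X^{-1}x'-\alpha^{-1}RW^{-1}w'+c=0.\tag{4.3}$$

**Theorem 4.3.** *The axis $\tau=\log\mu$ can be divided into at most $2n^2+1$ intervals with the following property. On each interval and for each $i$, at least one of*
$$\log x_i(\mu),\qquad\log w_i(\mu),\qquad\log\big(x_i(\mu)/w_i(\mu)\big)$$
*varies by $O(\log n)$.*

**Proof:** Let $\xi$ and $\omega$ be the derivatives of $\log x(\mu)$ and $\log w(\mu)$ with respect to $\tau$. Then $\omega=(1+\alpha)e-\alpha\xi$ and $(I-R)\xi=\alpha^{-1}R\omega$. Thus $\xi=(1+\alpha^{-1})Re$. Applying (4.3) to the path point itself gives
$$\xi=e+c,\qquad\omega=e-\alpha c.\tag{4.4}$$

Fix $i$. Consider the functions $f(\tau)=\log(x_i(\mu)/x_j^*)$ for $x_j^*>0$, and $f(\tau)=\log(w_i(\mu)/w_j^*)$ for $w_j^*>0$. There are at most $n$ of them.

Apply (4.3) to $(x^*,w^*)$. By Lemma 4.2, each positive ratio $r=x_j^*/x_j(\mu)$ or $r=w_j^*/w_j(\mu)$ is at most $\Lambda$. It therefore satisfies $r\le\Lambda^2\exp(-\gamma|\log r|)$. Together with (4.2) and the triangle inequality, this gives
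$$|c_i|\le C_3\Lambda^2\sum_f\exp(-\gamma|f(\tau)|)\tag{4.5}$$
for a constant $C_3$. Choose $H=O(\log n)$ so that $C_3\Lambda^2n\exp(-\gamma H)\le1/(2+2\alpha)$.

Let $I_f$ be the convex hull of $\{\tau:|f(\tau)|\le H\}$. By Lemma 4.2, $|f|\le H+\log\Lambda$ on $I_f$. Hence $\log x_i$ or $\log w_i$ varies by $O(\log n)$ there.

On a component of the complement of $\bigcup_fI_f$, relations (4.4) and (4.5) give $\xi_i,\omega_i\ge1/2$. So every $f$ has derivative at least $1/2$ and stays outside $[-H,H]$. Consequently
$$\int\exp(-\gamma|f|)\,d\tau\le\frac2\gamma\exp(-\gamma H),\qquad\int|c_i|\,d\tau\le\frac1\gamma,$$
the integrals being taken over that component. The derivative of $\log(x_i/w_i)$ is $(1+\alpha)c_i$, so this function varies by $O(1)$ there.

Each $i$ contributes at most $2n$ endpoints. Their union gives the required division. ∎

Accordingly, we say that $i$ has *type $x$*, *type $w$* or *type $x/w$* on an interval, choosing one if several apply. If $y_i$ is the quantity that names the type, a balanced pair is given respectively by
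$$(x_i,w_i)=\big(y_i,\ y_i^{-\alpha}\mu^{1/\theta}\big),\qquad\big(y_i^{-1/\alpha}\mu^{1/(1-\theta)},\ y_i\big),\qquad\big(y_i^{\theta}\mu,\ y_i^{\theta-1}\mu\big).\tag{4.6}$$

## 5. THE ALGORITHM

**5.1. Tableaux.** Let $A=(N,-I,q)$. Its columns are $n$ *$x$-columns*, $n$ *$w$-columns* and a *last column*. To a balanced pair at level $\mu$, associate $z=(x,w,1)$ and $Z=\operatorname{diag}(z)$. Put
$$Q=X^{-1}(N+D)^{-1}AZ=(I-R,\ -\alpha^{-1}R,\ c),\qquad\rho=Qe.$$
The *error* of $z$ is $\|u\|$, where $u_i=\log(x_i(\mu)/x_i)$. We do not require $Az=0$.

We use rational parameters $\eta=c_1/n$ and $\varepsilon=c_2/n^3$. The positive constants $c_1$ and then $c_2$ are chosen small enough for the estimates below.

**Lemma 5.1.** *If $\|u\|\le\eta$, then $\|u+\rho\|\le\|u\|/8$. If $\|\rho\|\le7\eta/8$, then $\|u\|\le\eta$.*

**Proof:** We have $x(\mu)=X\exp(u)$ and $w(\mu)=W\exp(-\alpha u)$. By (4.3) and Proposition 4.1, $u$ is the unique solution of $u=-\rho-g(u)$, where
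$$g(u)=(I-R)\big(\exp(u)-e-u\big)-\alpha^{-1}R\big(\exp(-\alpha u)-e+\alpha u\big).$$
On the ball of radius $\eta$ we have $\|g(u)\|=O(n\|u\|^2)\le\|u\|/8$. This proves the first assertion. The second follows from Brouwer's theorem on that ball. ∎

A *basis* $B$ is a set of $n$ independent columns among the first $2n$ columns of $A$. Its *tableau* is $T=(AZ)_B^{-1}AZ$, with rows labelled by $B$. Thus
$$T_{kl}=t_{kl}\,z_l/z_k,\qquad\text{where }(t_{kl})=A_B^{-1}A.\tag{5.1}$$
Let $T^x$ and $T^w$ be the first two blocks of $T$, and put $J=T^x-\alpha T^w$. Since $T=Q_B^{-1}Q$, we have
$$J^{-1}=Q_B,\qquad\|J^{-1}\|=O(n),\qquad\rho=J^{-1}Te.\tag{5.2}$$

**Lemma 5.2.** *If $\|\rho\|\le1$ and each entry of $T$ is changed by at most $2\varepsilon$, then $J^{-1}Te$ changes by at most $\eta/16$.*

**Proof:** Mark the changed quantities with primes. Since $\|J'-J\|=O(n\varepsilon)$, (5.2) gives $\|J'^{-1}\|=O(n)$. The change equals $J'^{-1}[(T'-T)e-(J'-J)\rho]$, which has norm $O(n^2\varepsilon)$. ∎

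We always choose $B$ by Gaussian elimination on $AZ$. In each successive row, we pivot on an entry of largest absolute value among the first $2n$ columns. After the rows are divided by their pivots, these columns have entries in $[-1,1]$, and the pivot columns form a unit triangular matrix. Hence the entries of $T^x$ and $T^w$ are at most $2^n$ in absolute value.

If the error is at most $\eta$, the last column of $T$ has entries $O(n2^n)$, because $T$ annihilates
$$\tilde z=(\exp(u),\ \exp(-\alpha u),\ 1).$$

Sort the numbers $x_i$, and cut the list wherever the ratio of neighbors exceeds a number $\Gamma$. This divides the indices into *groups*. The $i$-th $x$-column and $w$-column belong to the group of $i$. An entry $T_{kl}$ with $|T_{kl}|>\varepsilon$ and $k$ in a group $G$ is a *witness* for $G$

- of type $x$, if $k$ is an $x$-column and $l$ is the last column;
- of type $w$, if $k$ is a $w$-column and $l$ is the last column;
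- of type $x/w$, if $l$ also belongs to $G$, and one of $k,l$ is an $x$-column while the other is a $w$-column.

**Lemma 5.3.** *There is an integer $\Gamma=2^{O(n)}$ such that, whenever the error is at most $\eta$:*

(a) *$|T_{kl}|\le\varepsilon$ if $k$ and $l$ belong to different groups;*

(b) *every group has a witness.*

**Proof:** Fix a group $G$. Let $P$ be the diagonal $0$–$1$ matrix that selects $G$, and put $\Pi=\operatorname{diag}(P,P)$.

(a) Let $\bar Q$ and $\bar T$ consist of the first $2n$ columns of $Q$ and $T$. By (4.2), the entries of $E=\bar Q\Pi-P\bar Q$ are $O(\Gamma^{-\gamma})$. Moreover,
$$\bar T\Pi-\Pi_{BB}\bar T=J(E-E_B\bar T).$$
The $(k,l)$ entry on the left is $T_{kl}(\Pi_{ll}-\Pi_{kk})$. The entries on the right are $O(n^24^n\Gamma^{-\gamma})$. A suitable $\Gamma$ makes them at most $\varepsilon$ in absolute value.

(b) Suppose that $G$ has no witness. Let $v$ agree with $\tilde z$ on the $x$-columns of $G$ and vanish elsewhere. If $k$ is an $x$-column of $G$, then row $k$ has entries of size at most $\varepsilon$ outside the support of $v$. Since $T\tilde z=0$, we get $(Tv)_k=O(n\varepsilon)$. Every other row has entries of size at most $\varepsilon$ on the support of $v$, so the same bound holds.

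By (5.2), $Qv=(I-R)P\exp(u)$ has norm $O(n^2\varepsilon)$. The same argument for the $w$-columns bounds $RP\exp(-\alpha u)$ by $O(n^2\varepsilon)$. Therefore
$$1=\|(I-R)Pe+RPe\|=O(n^2\varepsilon+n\eta),$$
which is false for small $c_1,c_2$. ∎

**5.2. Following the Path.** Suppose that the error is at most $\eta$. A *correction* approximates the entries of $T$ within $\varepsilon$ by bisection, computes the resulting approximation $\rho'$ from (5.2), and multiplies each $x_i$ by $1-\rho_i'$. The level is kept, and $w$ is determined by balance. By Lemmas 5.1 and 5.2, the new error is at most $\eta/8+\eta/16+O(\eta^2)\le\eta/4$.

The following iteration moves toward a target level, which may be above or below the present one. It stops as soon as the target is reached.

*Step 1.* Correct. Compute a basis, the groups and their witnesses. If some group has witnesses of two types, go to Step 3.

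*Step 2 (long step).* Give each index $i$ the type of the witnesses of its group, and let $y_i$ be the corresponding quantity. If $T_{kl}$ is one of these witnesses, then
$$y_i=|t_{kl}|^{\pm1}m_i\quad\text{with}\quad|\log m_i|=O(n^2).\tag{5.3}$$
This follows from (5.1) and $\varepsilon<|T_{kl}|=O(n2^n)$, because within a group the $x$-values differ by factors at most $\Gamma^n$ and the $w$-values by factors at most $\Gamma^{\alpha n}$.

By bisection, replace each $m_i$ by a nearby dyadic rational with $O(n^2)$ bits. Choose the accuracy so that the error remains at most $\eta/2$ and no component of $z$ changes by a factor exceeding $\sqrt2$.

Now keep $B$ and the $y_i$ fixed, and vary $\mu$ in (4.6). Let $a_k$ be the exponent of $\mu$ in $z_k$, with exponent zero for the last component. Move toward the target as far as possible subject to
$$|T_{kl}|\le2\varepsilon\quad\text{whenever }a_k\ne a_l.\tag{5.4}$$
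Then correct.

*Step 3 (short step).* Keeping $x$ fixed, move $\mu$ toward the target by the factor $1+\sigma$, or to the target if that is nearer. Here $\sigma=c_3/n^2$, with $c_3>0$ a small rational constant.

**Proposition 5.4.** *If the initial error is at most $\eta$, it remains so. The target is reached in $O(n^8)$ iterations, whatever the initial and target levels.*

**Proof:** In Step 2, Lemma 5.3(a) and the choice of types show that all entries with $a_k\ne a_l$ have size at most $\varepsilon$ before rounding. Thus (5.4) holds after rounding. During the move these entries keep their signs, so they change by at most $2\varepsilon$. All other entries are constant. By Lemmas 5.1 and 5.2, $\|\rho\|\le9\eta/16+\eta/16$ after the move, and the error is at most $\eta$. In Step 3 the error grows by $O(n\sigma)\le\eta/2$, since $\xi=(1+\alpha^{-1})Re$ has norm $O(n)$.

To count iterations, fix an interval of Theorem 4.3. On it the path satisfies
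$$\log z_k(\mu)=b_k+a_k^*\tau+O(\log n),\tag{5.5}$$
where $a^*$ comes from the types on that interval through (4.6). Balanced points of error at most $\eta$ also satisfy (5.5). For each set $B'$ of $n$ independent columns of $A$, the last column being allowed, put
$$\ell_{B'}(\tau)=\log|\det A_{B'}|+\sum_{k\in B'}(b_k+a_k^*\tau),\qquad\ell=\max_{B'}\ell_{B'}.$$
At points satisfying (5.5), $\log|\det(AZ)_{B'}|=\ell_{B'}(\tau)+O(n\log n)$. Since $\theta$ is rational, the slopes of the $\ell_{B'}$ take $O(n)$ values, and distinct slopes differ by at least a constant $c_4>0$.

Call $\tau$ *critical* if it is a breakpoint of $\ell$, or if the lines $b_k+a_k^*\tau$ of two $x$-columns of different types cross there. There are $O(n^2)$ critical values. Delete their open $\Delta$-neighborhoods from the interval, where $\Delta$ is a sufficiently large constant multiple of $n^2$. Call the remaining components *stretches*.

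Suppose that an iteration begins at a point $\tau$ of a stretch. The function $\ell$ is affine on $[\tau-\Delta,\tau+\Delta]$. Hence
$$\ell_{B'}(\tau)\le\ell(\tau)-c_4\Delta\quad\text{if the slope of }\ell_{B'}\text{ differs from that of }\ell.\tag{5.6}$$
All maximal minors of $T$ are at most $\exp(O(n^2))$ in absolute value, so the chosen basis satisfies $\ell_B(\tau)\ge\ell(\tau)-O(n^2)$. By (5.6), $\ell_B$ has the slope of $\ell$.

By Cramer's rule, $|T_{kl}|=|\det(AZ)_{B-k+l}|/|\det(AZ)_B|$. The exchange changes the slope by $a_l^*-a_k^*$. Therefore
$$|T_{kl}|\le\exp\big(O(n^2)-c_4\Delta\big)\le\varepsilon\quad\text{if }a_k^*\ne a_l^*.\tag{5.7}$$
Within a group the values $\log x_i$ differ by $O(n^2)$. Since $\tau$ is far from all crossings, the indices of a group have a common type on the interval. By (5.7) and (4.6), every witness of the group has that type. Thus Step 2 is executed with $a=a^*$.

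As long as the move stays in the stretch, (5.5) and (5.6) remain valid and $\ell-\ell_B$ is constant. So (5.7) remains valid too. The long step therefore reaches the target or the far end of the stretch, and the short step leaves the stretch. At most one iteration begins in each stretch.

Over all intervals there are $O(n^4)$ stretches and deleted neighborhoods. At most $O(\Delta/\sigma)=O(n^4)$ iterations begin in each neighborhood. This proves the bound. ∎

**5.3. Arithmetic.** The matrix $N$ and the iterates may be irrational. We now show that only rational arithmetic is needed.

Say that a positive number has *index $K$* if its $K$-th power is rational, and store it by that power. For numbers of bounded index, products, quotients, fixed rational powers and comparisons cost $O(1)$ operations.

**Proposition 5.5.** *Let $M$ and $q$ be integral, with $M$ a $p$-accretive P-matrix. Apply the iteration to $(S^{p-1}q,N)$. Suppose that the initial point and the initial and target levels have bounded index and polynomial size. Then each iteration takes $O(n^3)$ operations, and all stored numbers have polynomial size.*

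**Proof:** We have
$$A=S^{p-1}(M,-I,q)\operatorname{diag}(S,S^{1-p},1).$$
Elimination can thus be performed afresh on the integer matrix $(M,-I,q)$ in each iteration. The column scales enter only the comparisons that select pivots. In particular, every nonzero $|t_{kl}|$ has a fixed index and polynomial size.

Bisection requires only comparisons with rationals. A correction uses $O(n)$ bisection steps for each of $O(n^2)$ entries, and then solves one rational linear system. The rounding in Step 2 uses $O(n^2)$ bisection steps for each of $n$ numbers. Each constraint (5.4) bounds a monomial in $\mu$, so the stopping level is selected by $O(n^2)$ comparisons. Irrational numbers are never added.

It remains to control indices and sizes. After rounding, (5.3) expresses each $y_i$ through one $|t_{kl}|$ and one rational with $O(n^2)$ bits. The stopping level either is the target or solves $|t_{kl}|z_l/z_k=2\varepsilon$ for some $k,l$. In the latter case, by (4.6), it is a monomial in $2\varepsilon$, $|t_{kl}|$ and at most two of the $y_i$, with exponents from a fixed finite set of rationals.

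Hence after every long step, $\mu$ and $x$ have bounded index and polynomial size, with bounds independent of earlier iterations. Between long steps they are multiplied at most $O(n^8)$ times by rationals of size polynomial in $n$. Finally, each $w_i$ is a fixed monomial in $x_i$ and $\mu$. ∎

**Proof of the Main Theorem:** Clear denominators, so that $M$ and $q$ are integral. Let $L\ge1$ be the maximum of $1$ and the absolute values of their entries. Put $U=(2nL)^n$.

*The case of a P-matrix.* All nonzero minors of $(M,-I,q,e)$ have absolute value in $[1,U]$. The diagonal entries of $S$ therefore lie between $U^{-O(1)}$ and $U^{O(1)}$, and the solution map of $N$ has Lipschitz constant $U^{O(1)}$. By Proposition 4.1, every central path of $N$ satisfies
$$\|x(\mu)-x^*\|+\|w(\mu)-w^*\|\le U^{O(1)}\mu.\tag{5.8}$$
For a constant vector $q'$, the definition of $\rho$ can be written as
$$\rho=\alpha^{-1}RW^{-1}(q'+Nx-w).\tag{5.9}$$

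We initialize by following an auxiliary path backwards, as in [18]. Put $q^0=S^{p-1}e$ and $q^1=S^{p-1}q$, and let $C$ be a large integer constant. Start with the balanced pair at level $U^{-C}$ that has $w=q^0$. By (5.9) and Lemma 5.1, its error for the path of $(q^0,N)$ is at most $\eta$. Follow this path up to level $U^C$ and correct.

The auxiliary problem has $x^*=0$. Thus (5.8) gives $w_i=\mu(\mu/x_i)^\alpha\ge U^{C-O(1)}$. By (5.9), replacing $q^0$ by $q^1$ changes $\rho$ by at most $\eta/2$. Lemma 5.1 shows that the error for the path of $(q^1,N)$ is at most $\eta$. Follow that path down to level $U^{-C}$.

The positive components of the solution of $(q^1,N)$ are at least $U^{-O(1)}$. By (5.8), the set $\mathcal I=\{i:x_i>w_i\}$ contains the support of $x^*$ and avoids that of $w^*$. Diagonal scaling preserves supports. Hence $(q,M)$ is solved by $x_{\mathcal I}=-M_{\mathcal{II}}^{-1}q_{\mathcal I}$, with the other components zero. Propositions 5.4 and 5.5 give the claimed bounds.

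*The general case.* For $t>0$, let $x^t$ solve $(q,M+tI)$. Compute $x^{t_1}$ for $t_1=1/(2U)$ by the first case, and let $\mathcal I$ be its support.

By Cramer's rule, the complementary basic solution defined by $\mathcal I$ has components that are ratios of integer polynomials in $t$. Their coefficients are at most $U$ in absolute value. A nonzero polynomial of this kind has no root in $(0,t_1]$. So the same rational functions give $x^t$ for all $t\in(0,t_1]$. We compute them by interpolation in $O(n^4)$ operations. If they have a finite limit at $t=0$, that limit solves $(q,M)$.

Conversely, suppose that $\bar x$ solves $(q,M)$, and put $h=x^t-\bar x$. Complementarity gives $h_i(Mh+th+t\bar x)_i\le0$ for all $i$. By accretivity and Hölder's inequality,
$$\|h\|_p^p\le-\varphi_p(h)^T\bar x\le\|h\|_p^{p-1}\|\bar x\|_p.$$
Thus $x^t$ is bounded and the limit is finite. This completes the proof. ∎

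## 6. APPLICATIONS AND COMPARISON WITH $\mathcal C$

**Corollary 6.1.** *Fix a rational $p\in(1,\infty)$ with $p\ne2$. For rational $G$ and $b$ with $\|G\|_p\le1$, the equation $x=\max(0,Gx+b)$ can be solved, or shown to have no solution, in strongly polynomial time.*

**Proof:** The equation is the problem $(-b,I-G)$, and $I-G$ is $p$-accretive by Hölder's inequality. ∎

We turn to finite elements. Call a square matrix $E$ *$\kappa$-regular* if one of the following holds:

(i) $Ee=E^Te=0$, and $\kappa\,y^TEy\ge\|E\|_2\|y\|_2^2$ for all $y$ orthogonal to $e$;

(ii) $\kappa\,y^TEy\ge\|E\|_2\|y\|_2^2$ for all $y$.

Neither symmetry nor a sign pattern is required. A related element-by-element condition is used in [4] for linear equations.

**Proposition 6.2.** *A $\kappa$-regular matrix of order at most $k$ is $p$-accretive for $2\le p\le2+1/(\kappa\sqrt k)$.*

**Proof:** We may assume $x_1=\|x\|=1$. Put $r=\varphi_p(x)-x$. For $0<|t|\le1$,
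$$|\varphi_p(t)-t|\le(p-2)|t|\log(1/|t|)\le(p-2)(1-|t|).$$
In case (i), let $y$ be the projection of $x$ on the orthogonal complement of $e$. Then
$$\|r\|_2\le(p-2)\|x-x_1e\|_2\le(p-2)\sqrt k\,\|y\|_2 .$$
In case (ii), take $y=x$. The same bound on $\|r\|_2$ holds, since $\|r\|\le p-2$ and $\|x\|_2\ge1$. In both cases,
$$\varphi_p(x)^TEx=y^TEy+r^TEy\ge\Big(\frac1\kappa-(p-2)\sqrt k\Big)\|E\|_2\|y\|_2^2\ge0.\qquad∎$$

**Corollary 6.3.** *Fix $k$ and $\kappa$. Let $M$ be a principal submatrix of a sum of $\kappa$-regular matrices, each placed on a set of at most $k$ indices. For rational $M$ and $q$, the problem $(q,M)$ can be solved, or shown to have no solution, in strongly polynomial time.*

**Proof:** Fix a rational $p>2$ in the range of Proposition 6.2. Then $M$ is $p$-accretive, and the Main Theorem applies. ∎

To see what this covers, consider the bilinear form
$$\sum_K\int_K\big(a_K\,\nabla v\cdot\mathcal A\nabla u+b_K\,uv\big)$$
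on a simplicial mesh. Here $\mathcal A$ is a bounded, uniformly elliptic matrix field, and $a_K,b_K\ge0$ are arbitrary constants on the cells. Use Lagrange elements and impose the obstacle at the nodes.

Mapping to the reference cell shows that the local stiffness matrices satisfy (i) and the local mass matrices satisfy (ii). The resulting $k$ and $\kappa$ depend only on the dimension, the degree, the shape regularity and the bounds on $\mathcal A$. They do not depend on the cell sizes or on $a_K$ and $b_K$, because regularity is unaffected by nonnegative scalar factors.

**Remark.** Let $M$ be an H-matrix with positive diagonal, for instance a K-matrix, and let $\bar M$ be its comparison matrix. Put $u=\bar M^{-1}e$ and $v=\bar M^{-T}e$. Then $\operatorname{diag}(v)M\operatorname{diag}(u)$ is diagonally dominant by rows and by columns. By Young's inequality it is $p$-accretive for every $p$. Thus these matrices are covered by the Main Theorem. The whole of $\mathcal C$ is not, since a Z-matrix may have a negative diagonal entry.

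Conversely, cone orderings do not account for any of the accretive classes.

**Example.** Let $1<p<\infty$, and choose a positive rational $\delta$ with $|1-2/p|\le\delta<1$. Let $E=ee^T+\delta I$ have order three. The matrix $\exp(-t\,ee^T)$ has norm at most $1$ on $\ell^2$, and at most $\exp(t)$ on $\ell^1$ and $\ell^\infty$. By the Riesz–Thorin theorem and Theorem 2.2, $E$ is $p$-accretive.

Take an integer $s>1/(1-\delta)$. Let $M$ be the sum of copies of $E$ placed on all axis-parallel lines of the grid $\{0,1,2\}^s$. Then $M$ is symmetric, positive definite and $p$-accretive. Its diagonal entries equal $d=s(1+\delta)$.

Suppose that $M\in\mathcal C$, and take $v$ from Theorem 2.3. For any index set $\mathcal I$, choose $q$ so that the solution has $x_i>0$ on $\mathcal I$ and $w_i>0$ off $\mathcal I$. Linear programming duality gives
$$M_{\mathcal{II}}^{-1}v_{\mathcal I}\ge0.\tag{6.1}$$
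Singletons show that $v\ge0$. Averaging over translations modulo three, we see that (6.1) also holds for $v=e$.

Now let $\mathcal I$ consist of the origin and its $2s$ neighbors. The vector $M_{\mathcal{II}}^{-1}e$ has a value $y_0$ at the origin and a common value $y_1$ at the neighbors, with
$$dy_0+2sy_1=1,\qquad y_0+(d+1)y_1=1.$$
Hence
$$y_0=\frac{d+1-2s}{d(d+1)-2s}<0,$$
a contradiction. Therefore no simplicial cone ordering gives least-element solutions for all $q$. Since an $n$-step vector would satisfy (6.1), $M$ has no such vector either.
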